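# Conservative Policy Optimization with Gaussian Hyperpolicies: Minimax Regret via a Sharp Rényi Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for policy optimization with importance sampling depend on a bound $v$ on the exponentiated 2-Rényi divergence between arms. For Gaussian hyperpolicies, $v$ is exponential in the squared diameter of the arm set, so its power matters greatly. We determine the minimax regret of conservative policy optimization for this class, up to logarithmic factors, for every horizon $T$ and conservative level $\alpha$, once the number of arms is at least $v^2$. The bound of order $\sqrt{vT}+v/\alpha$ stated by Azize and Gaizi (2021) improves to $v^{1/4}\sqrt T+\sqrt v/\alpha$, and neither power of $v$ can be lowered. At $\alpha=0$ the minimax regret is of order $\sqrt{vT}$. In between lies a range where pooling baseline and exploratory samples beats both rates by a power of $v$. The results cover discrete and compact arm sets.

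## 1 Introduction

An agent that learns after deployment must improve on an existing policy without falling far below it along the way. In parameter-based policy optimization (PO), the agent chooses a hyperpolicy, usually Gaussian, and draws the parameters of its controller from it. An episode collected under one hyperpolicy is then informative about all the others, through importance sampling.

Papini et al. (2019) built the algorithm OPTIMIST on this observation. Azize and Gaizi (2021) added the conservative constraint of Wu et al. (2016). For $K$ arms and baseline value $\mu_b$, their Theorem 4 states a regret of
$$\tilde O\Big(\sqrt{vT}+\frac{Kv}{\alpha\mu_b}\Big).$$
Their Theorem 6, for compact arm sets, has the same powers of $v$. If two Gaussian means are six standard deviations apart, $v$ is already $e^{36}$. We ask how far these powers can be reduced.

Earlier work does not settle this. Metelli et al. (2021) prove lower bounds for two policies. Eldowa et al. (2024) bound the unconstrained regret through a $\chi^2$-capacity, which is at most $v-1$, and prove nearly matching lower bounds for some discrete families. The conservative lower bounds of Wu et al. (2016) and Yang et al. (2022) treat baseline rounds as a source of budget, whereas here they also supply information. Exploratory baselines are studied by Müller et al. (2025) and Hu et al. (2026), for adversarial bandits with finitely many actions.

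In this paper, we first prove a sharp moment inequality for Gaussian importance weights. As a special case, the supremum of the $\chi^2$-capacity over Gaussian arm sets is exactly $\sqrt v-1$. We then turn the inequality into a conservative algorithm. Finally, we construct an arm set on which no conservative algorithm does better, up to logarithms, for any $T$ and $\alpha$.

## 2 Preliminaries

### 2.1 The Policy Optimization Problem

Each arm $x\in\mathcal X\subset\mathbb R^d$ is the mean of a Gaussian hyperpolicy with a fixed, known covariance. After a linear change of variables, its density $p_x$ is that of $\mathcal N(x,I_d)$.

In round $t=0,\dots,T-1$, the agent selects $x_t$, draws $\theta_t\sim p_{x_t}$ and runs the policy with parameter $\theta_t$. It observes $\theta_t$ and a trajectory with return $Y_t\in[0,1]$. The law of the trajectory given $\theta_t$ is fixed and unknown. We write
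$$g(\theta)=\mathbb E[Y\mid\theta],\qquad \mu(x)=\int p_x\,g,\qquad \mathrm{Regret}(T)=\sum_{t<T}\Big(\max_{x\in\mathcal X}\mu(x)-\mu(x_t)\Big).$$
The exponentiated 2-Rényi divergence between two arms is
$$d_2(p_x\|p_y)=\int p_x^2/p_y=e^{\|x-y\|^2}.$$
Throughout, $c$ and $C$ denote positive universal constants.

### 2.2 Robust Multiple Importance Sampling Estimation

We use the balance heuristic of Veach and Guibas (1995), truncated as in Papini et al. (2019). The following lemma is a variant of their concentration bound.

**Lemma 1.** Let $(\theta_k,Y_k)_{k\le N}$ come from independent episodes, where $\theta_k$ has density $q_k$, and let $S=\sum_kq_k$. For $\Delta,L>0$, define
$$\check\mu(x)=\sum_k\min\Big\{\frac\Delta L,\frac{p_x(\theta_k)}{S(\theta_k)}\Big\}Y_k.\tag{1}$$
If $\int p_x^{1+\beta}S^{-\beta}\le\Delta^{1+\beta}L^{-\beta}$ for some $\beta\in[0,1]$, then $|\check\mu(x)-\mu(x)|\le4\Delta$ with probability at least $1-2e^{-L}$.

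A conservative agent has many samples from one safe arm $b$, and fewer from an exploratory mixture $\Phi_\pi=\sum_y\pi(y)p_y$. We therefore need moments that involve both. For $0\le\gamma\le\beta\le1$, put
$$V(\beta,\gamma)=v^{(\beta+\beta^2+\gamma+\gamma^2)/4}.$$

**Theorem 2.** Let $A$ be finite, and suppose $d_2(p_x\|p_y)\le v$ for all $x,y\in A\cup\{b\}$. For every distribution $\pi$ on $A$ and all $0\le\gamma\le\beta\le1$,
$$\sum_{x\in A}\pi(x)\int\frac{p_x^{1+\beta}}{p_b^{\gamma}\,\Phi_\pi^{\beta-\gamma}}\le V(\beta,\gamma).\tag{2}$$
For no pair $(\beta,\gamma)$ can the right-hand side be reduced. Moreover, for each pair there is a $\pi$ such that
$$\max_{x\in A}\int\frac{p_x^{1+\beta}}{p_b^{\gamma}\,\Phi_\pi^{\beta-\gamma}}\le V(\beta,\gamma).\tag{3}$$

For $(\beta,\gamma)=(1,0)$, inequality (2) reads $\sum_x\pi(x)\,d_2(p_x\|\Phi_\pi)\le\sqrt v$. Convexity alone gives $v$ (Eldowa et al., 2024; see also Goldfeld et al., 2020).

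Jung's theorem explains the square root, since a set of diameter $D$ lies within $D/\sqrt2$ of some centre. That centre may be a poor arm, or not an arm at all. Inequality (3) obtains the same coverage by playing only members of $A$, which is what regret minimization requires.

## 3 Problem Formalization

We keep the assumptions of Azize and Gaizi (2021).

**Assumption 3.** The baseline $x_b$ belongs to $\mathcal X$, and $\mu_b=\mu(x_b)$ is known.

**Assumption 4.** For all $x,y\in\mathcal X$, we have $d_2(p_x\|p_y)\le v$.

They impose the second bound against mixtures of arms, which is equivalent by convexity. Their Lipschitz assumption holds automatically here, because $|\mu(x)-\mu(y)|\le\mathrm{TV}(p_x,p_y)\le\|x-y\|$.

For $\alpha\in[0,1]$, the conservative constraint is
$$\sum_{i<t}\mu(x_i)\ge(1-\alpha)\,t\,\mu_b\qquad\text{for all }t\le T.\tag{4}$$

We now define the rate that governs the problem. Let $s=\alpha\mu_b$ be the slack per round, and let $m(\Delta)=\max\{1,\Delta/s\}$. An agent that risks losing $\Delta$ when it explores can afford to explore about once every $m(\Delta)$ rounds.

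For $n>0$, let $\varepsilon(n)$ be the smallest $\Delta$ for which some pair $0\le\gamma\le\beta\le1$ satisfies
$$V(\beta,\gamma)\,m(\Delta)^{\beta-\gamma}\le n^\beta\Delta^{1+\beta}.\tag{5}$$
Solving for $\Delta$ gives
$$\varepsilon(n)=\min_{0\le\gamma\le\beta\le1}\max\left\{\Big(\frac{V(\beta,\gamma)}{n^\beta}\Big)^{\frac1{1+\beta}},\ \Big(\frac{V(\beta,\gamma)}{n^\beta s^{\beta-\gamma}}\Big)^{\frac1{1+\gamma}}\right\}.\tag{6}$$
If $s=0$, then $m=\infty$, only pairs with $\gamma=\beta$ are allowed, and zeroth powers equal 1.

By (6), $\varepsilon(n)\le1$, the function $\varepsilon(n)$ is nonincreasing, and $n\varepsilon(n)$ is nondecreasing.

## 4 Algorithms

Algorithm 1 eliminates arms in phases and chooses its exploration distribution by a minimax argument, as in Dudík et al. (2011). It also keeps an *anchor*, an active arm certified to be at least as good as the baseline. Anchor rounds pay for exploration, and their samples are pooled with the exploratory ones.

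The sampling distributions are fixed within each phase. This avoids the bias that the balance heuristic has under adaptive sampling (Montenegro et al., 2026).

> **Algorithm 1: Anchored Elimination**
>
> **Input:** a set $\mathcal X$ of $K$ arms, $x_b$, $s$, $v$, $T$, $\delta$.
>
> Set $L=\lceil\log(2K\log_2(2T)/\delta)\rceil$, $A_1=\mathcal X$ and $b_1=x_b$.
>
> For $j=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $\Delta_j=2^{-j}$. Let $n_j$ be the least positive integer with $\varepsilon(n_j)\le\Delta_j$.
> 2. Choose $(\beta,\gamma)$ satisfying (5) for $(n_j,\Delta_j)$, with $\beta=\gamma$ if $n_j<m(\Delta_j)$.
> 3. Choose $\pi_j$ satisfying (3) for $A_j$ and $b_j$.
> 4. Play $T_j=66Ln_j$ rounds. In every $k_j$-th round, where $k_j=\lceil32\,m(\Delta_j)\rceil$, draw the arm independently from $\pi_j$. In all other rounds, play $b_j$.
> 5. Compute (1) from this phase with $\Delta=\Delta_j$, using density $\Phi_{\pi_j}$ for the exploratory rounds. Let $\hat x$ maximize $\check\mu$ on $A_j$.
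> 6. Set $A_{j+1}=\{x\in A_j:\check\mu(x)\ge\check\mu(\hat x)-8\Delta_j\}$. Set $b_{j+1}=b_j$ if $b_j\in A_{j+1}$, and $b_{j+1}=\hat x$ otherwise.

For a compact arm set, we run Algorithm 1 on a maximal $1/T$-separated subset that contains $x_b$. As with the discretization of Azize and Gaizi, the computation is then exponential in $d$.

## 5 Regret Analysis

Call an algorithm *conservative* if it satisfies (4) with probability at least $3/4$ in every environment. All proofs are in the Appendix.

### 5.1 Discrete arm set

**Theorem 5.** Under Assumptions 3 and 4, with probability at least $1-\delta$, Algorithm 1 satisfies (4) and
$$\mathrm{Regret}(T)\le C(1+\log v)\;T\,\varepsilon(T/L).$$
In particular, taking $(\beta,\gamma)=(1,0)$ and $(1,1)$ in (6),
$$\mathrm{Regret}(T)\le C(1+\log v)\min\Big\{v^{1/4}\sqrt{LT}+\frac{\sqrt v\,L}{\alpha\mu_b},\ \sqrt{vLT}\Big\}.\tag{7}$$

Our main result is the converse.

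**Theorem 6.** Let $v\ge e^{20}$, $K\ge v^2$ and $d\ge(\log v)^2\log K$. There is a set $\mathcal X_0\subset\mathbb R^d$ of $K$ arms, including a baseline, whose convex hull satisfies Assumption 4 and for which the following holds.

Let $\mathcal X$ be $\mathcal X_0$ or its convex hull. For every $T\ge1$, every $\alpha\in[0,1]$ and every conservative algorithm, there is an environment with $\mu_b=1/2$ in which, with probability at least $1/2$,
$$\mathrm{Regret}(T)\ge\frac{c}{(\log v)^2}\;T\,\varepsilon\Big(\frac T{\log K}\Big).$$

Since $n\varepsilon(n)$ is nondecreasing, the two theorems differ by a factor of at most $C(\log v)^3L/\log K$. For long horizons, the rate has a closed form.

**Corollary 7.** Let $v>1$, $\ell=\log K$ and $T\ge v^2\ell$. Define $\eta$ by $\alpha\mu_b=v^{1/4-\eta/2}\sqrt{\ell/T}$, with $\eta=\infty$ if $\alpha\mu_b=0$. Then $T\varepsilon(T/\ell)$ equals:

| Range | $T\varepsilon(T/\ell)$ | Interpretation |
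|---|---|---|
| $\eta\le0$ | $v^{1/4}\sqrt{\ell T}$ | The constraint is free. |
| $0\le\eta\le\frac14$ | $\sqrt v\,\ell/(\alpha\mu_b)$ | The budget limits learning. |
| $\frac14\le\eta\le1$ | $v^{\sqrt\eta-\eta/2}\sqrt{\ell T}$ | Both kinds of samples are pooled. |
| $\eta\ge1$ | $\sqrt{v\ell T}$ | Anchor samples suffice. |

Together with Theorem 6, the first row shows that the power $v^{1/4}$ in (7) cannot be lowered. The second row, at $\eta=1/4$, shows the same for the accompanying $\sqrt v$. The last row shows that strict safety squares the coefficient of $\sqrt{\ell T}$.

In the interior of the third range, the minimax regret is polynomially smaller than both expressions in (7). At $\eta=1/2$, for example, both have the factor $v^{1/2}$, while the true factor is $v^{0.457\ldots}$.

### 5.2 Compact arm set

**Theorem 8.** Let $\mathcal X\subset\mathbb R^d$ be compact and satisfy Assumptions 3 and 4. Put $L'=d\log(2+2T\sqrt{\log v})+\log(1/\delta)$. With probability at least $1-\delta$, the discretized algorithm satisfies (4) and
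$$\mathrm{Regret}(T)\le1+C(1+\log v)\,T\varepsilon(T/L').$$

Conversely, let $v\ge e^{20}$ and $d\ge3(\log v)^3$. There is a compact convex arm set satisfying Assumption 4 on which, for all $T$ and $\alpha$, every conservative algorithm has
$$\mathrm{Regret}(T)\ge c\,(\log v)^{-4}\,T\varepsilon(T/d)$$
with probability at least $1/2$, in some environment with $\mu_b=1/2$.

The table therefore applies with $\ell=d$, up to logarithms. In particular, the leading term grows as $\sqrt{dT}$, compared with $d\sqrt T$ in Azize and Gaizi.

## 6 Conclusion

We have determined how far the regret bounds of conservative PO can be improved for Gaussian hyperpolicies with fixed covariance. The divergence constant $v$ can be replaced by $\sqrt v$, the factor $K$ can be removed, and the cost $1/\alpha$ saturates along an explicit curve. A nearly regular simplex of arms shows that only logarithmic improvements remain.

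These rates are worst-case over arm sets with a given $v$. Sets with few arms, low dimension or a special shape can be easier. We have not determined their rates, nor those of hyperpolicies with learned covariance.

# Appendix

## A Proof of Lemma 1

Let $w=\min\{\Delta/L,\,p_x/S\}$ and $I=\int p_x\min\{1,Lp_x/(\Delta S)\}$. Since $\min\{1,z\}\le z^\beta$, the hypothesis gives $I\le\Delta$.

The mean of (1) is $\int Swg$. Its bias is therefore at most $\int p_x\mathbf 1\{p_x/S>\Delta/L\}\le I$.

The summands lie in $[0,\Delta/L]$, and their total variance is at most
$$\int Sw^2\le\int p_xw=\frac\Delta L\,I\le\frac{\Delta^2}L.$$
By Bernstein's inequality, the deviation from the mean is at most $(\sqrt2+2/3)\Delta\le3\Delta$ with probability at least $1-2e^{-L}$. ∎

## B Proof of Theorem 2

Translate so that $b=0$. Put $D^2=\log v$, $\kappa=\beta-\gamma$ and $q=1-\kappa$. Then $\|x\|\le D$ and $\|x-y\|\le D$ on $A$. Let $\xi\sim\mathcal N(0,I)$ and
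$$Z(\xi)=\frac{\Phi_\pi(\xi)}{p_0(\xi)}=\sum_y\pi(y)e^{\langle y,\xi\rangle-\|y\|^2/2}.$$

**A Gaussian shift.** The integral in (2) is
$$I_x=\mathbb E\big[e^{(1+\beta)(\langle x,\xi\rangle-\|x\|^2/2)}Z(\xi)^{-\kappa}\big].$$
The identity $\mathbb E[e^{\beta\langle x,\xi\rangle}F(\xi)]=e^{\beta^2\|x\|^2/2}\,\mathbb EF(\xi+\beta x)$ turns this into
$$I_x=\mathbb E\big[e^{\langle x,\xi\rangle+(\beta^2+\beta-1)\|x\|^2/2}\,Z(\xi+\beta x)^{-\kappa}\big].$$
Since $2\langle x,y\rangle\ge\|x\|^2+\|y\|^2-D^2$, we have
$$Z(\xi+\beta x)\ge e^{\beta(\|x\|^2-D^2)/2}\,U(\xi),\qquad U(\xi):=\sum_y\pi(y)e^{\langle y,\xi\rangle+(\beta-1)\|y\|^2/2}.$$
Also $\beta^2\|x\|^2-\kappa\beta(\|x\|^2-D^2)=\beta\gamma\|x\|^2+\beta\kappa D^2\le\beta^2D^2$. Hence
$$I_x\le e^{\beta^2D^2/2}\,\mathbb E\big[e^{\langle x,\xi\rangle+(\beta-1)\|x\|^2/2}\,U(\xi)^{-\kappa}\big].$$
Averaging over $x\sim\pi$ produces another factor $U$, so
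$$\sum_x\pi(x)I_x\le e^{\beta^2D^2/2}\,\mathbb E\,U^q.\tag{8}$$

**A fractional moment.** We use an interpolation in the style of Guerra (2003). Let $(\xi_t)$ be a Brownian motion with $\xi_1=\xi$, and set
$$W_t=\sum_y\pi(y)e^{\langle y,\xi_t\rangle-qt\|y\|^2/2}.$$
Since $\beta-1=\gamma-q$, we have $U\le e^{\gamma D^2/2}W_1$.

Let $\nu_t$ be the distribution on $A$ proportional to the summands of $W_t$. By Itô's formula, the drift of $W_t^q$ is
$$\frac{q\kappa}2\,W_t^q\Big(\mathbb E_{\nu_t}\|y\|^2-\|\mathbb E_{\nu_t}y\|^2\Big).$$
The bracket equals $\frac12\mathbb E_{\nu_t\otimes\nu_t}\|y-y'\|^2$, which is at most $D^2/2$. Thus $e^{-q\kappa D^2t/4}W_t^q$ is a nonnegative supermartingale starting at 1, and $\mathbb EW_1^q\le e^{q\kappa D^2/4}$.

The logarithm of the right-hand side of (8) is therefore at most
$$\frac{D^2}4\big(2\beta^2+q(2\gamma+\kappa)\big)=\frac{D^2}4\big(2\beta^2+(1-\beta+\gamma)(\beta+\gamma)\big)=\log V(\beta,\gamma).$$
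This proves (2).

**The design.** The map $\pi\mapsto I_x(\pi)$ is convex. It is continuous by dominated convergence, since $\Phi_\pi^{-\kappa}\le\sum_{y\in A}p_y^{-\kappa}$. The minimax theorem and (2) give
$$\min_\pi\max_xI_x(\pi)=\max_{\pi'}\min_\pi\sum_x\pi'(x)I_x(\pi)\le\max_{\pi'}\sum_x\pi'(x)I_x(\pi')\le V(\beta,\gamma).$$

**Sharpness.** Take orthonormal vectors $e_0,\dots,e_N$ and $R^2=D^2/2$. Let $b=Re_0$, and let $\pi$ be uniform on $\{Re_1,\dots,Re_N\}$. With $Z=\Phi_\pi/p_0$, completing the square shows that the left-hand side of (2) equals
$$V(\beta,\gamma)\;\mathbb E\,Z\big(\xi+(1+\beta)Re_1-\gamma Re_0\big)^{-\kappa}.$$
As $N\to\infty$, this value of $Z$ tends to 1 almost surely, by the law of large numbers. Fatou's lemma completes the proof. ∎

## C Proof of Theorem 5

Write $m_j=m(\Delta_j)$.

**Preliminary facts.** Since $\Delta_j<1$, condition (5) forces $\beta>0$ and $n_j\ge\Delta_j^{-2}$. Together with $\varepsilon(n)\le\sqrt{v/n}$, this gives
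$$4^j\le n_j\le2v\,4^j.\tag{9}$$
In particular, at most $\log_2(2T)$ phases are completed.

Step 2 is feasible. Indeed, if $(\beta,\gamma)$ satisfies (5) and $n_j<m_j$, then
$$V(\gamma,\gamma)\le V(\beta,\gamma)\le n_j^\gamma\Delta_j^{1+\gamma},$$
so $(\gamma,\gamma)$ also satisfies (5).

**Estimation.** Condition on the history before phase $j$. The phase has $N_e=\lfloor T_j/k_j\rfloor$ exploratory rounds and $N_a=T_j-N_e\ge Ln_j$ anchor rounds. If $\beta>\gamma$, then $n_j\ge m_j$ and $k_j\le33m_j$, so $N_e\ge Ln_j/m_j$.

The total density $S=N_ap_{b_j}+N_e\Phi_{\pi_j}$ satisfies $S^\beta\ge(N_ap_{b_j})^\gamma(N_e\Phi_{\pi_j})^{\beta-\gamma}$. By (3) and (5), every $x\in A_j$ has
$$\int p_x^{1+\beta}S^{-\beta}\le\frac{V(\beta,\gamma)\,m_j^{\beta-\gamma}}{(Ln_j)^\beta}\le\Delta_j^{1+\beta}L^{-\beta}.$$
By Lemma 1 and a union bound, with probability at least $1-\delta$, all estimates in each completed phase $j$ are accurate to within $4\Delta_j$. We work on this event.

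**The constraint.** An optimal arm is never eliminated, and every arm of $A_j$ has gap at most $32\Delta_j$. When the anchor changes,
$$\mu(\hat x)\ge\check\mu(\hat x)-4\Delta_j>\check\mu(b_j)+4\Delta_j\ge\mu(b_j).$$
Hence $b_j\in A_j$ and $\mu(b_j)\ge\mu_b$ for all $j$.

In the first $t$ rounds of phase $j$, the total shortfall relative to $\mu_b$ is therefore at most $32\Delta_j\lfloor t/k_j\rfloor\le st$. Summing over phases proves (4).

**The regret.** The regret is at most $32\sum_j\Delta_j\min\{T,T_j\}$. Put $n=T/L$ and $\varepsilon=\varepsilon(n)$. The indices with $\Delta_j\le\varepsilon$ contribute at most $64T\varepsilon$.

If $\Delta_j>\varepsilon$, then $n_j-1<n$. The minimality of $n_j$ and the monotonicity of $n\varepsilon(n)$ give
$$\Delta_jn_j\le2(n_j-1)\,\varepsilon(n_j-1)\le2n\varepsilon.$$
Let $J$ be the largest such index. By (9), $2^J\le\Delta_Jn_J\le2n\varepsilon$. Using (9) again, for $j\le J$,
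$$\Delta_jn_j\le n\varepsilon\,\min\{2,\ 4v\,2^{j-J}\}.$$
These terms sum to at most $C(1+\log v)\,n\varepsilon$. Multiplying by $32\cdot66L$ finishes the proof. ∎

## D Proof of Theorem 6

The construction hides extra reward in a quadrant of the parameter space. The quadrant is placed so that both the baseline and the wrong arms rarely reach it.

### D.1 The arms

Put $R^2=\frac12\log v-1$, so that $R\ge3$. Choose unit vectors $e_0,\dots,e_{K-1}$ with $e_0$ orthogonal to the others and $|\langle e_i,e_j\rangle|\le R^{-2}$ for $1\le i<j$.

Such vectors exist. For random normalized sign vectors in $\mathbb R^{d-1}$, Hoeffding's inequality shows that the failure probability is less than $K^2e^{-(d-1)/(2R^4)}\le1$.

Let $\mathcal X_0=\{Re_0,\dots,Re_{K-1}\}$ and $x_b=Re_0$. The squared diameter of the convex hull is at most $2R^2+2=\log v$.

For $x$ in the hull, write $x=R\sum_j\lambda_j(x)e_j$, using the convex weights of least Euclidean norm. Put $\rho(x)=1-\lambda_0(x)$.

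### D.2 Placing the quadrant

Put $n=T/\log K$, $s=\alpha/2$, $\varepsilon=\varepsilon(n)$ and $m=m(\varepsilon)$. For $(u,w)\in[0,R]^2$, define
$$G=e^{-(u^2+w^2)/2},\qquad G_e=G\,e^{-Ru-R^2/2},\qquad G_b=G_e\,e^{-Rw-R^2/2},$$
and
$$F_0=\log\frac G\varepsilon,\qquad F_b=\log\frac{G^2}{n\varepsilon^2G_b},\qquad F_e=\log\frac{mG^2}{n\varepsilon^2G_e}.$$
These three functions are concave in $(u,w)$. Every convex combination of them has the form $(1-\beta)F_0+\gamma F_b+(\beta-\gamma)F_e$ with $0\le\gamma\le\beta\le1$, and equals
$$-\frac{u^2+w^2}2+\beta Ru+\gamma Rw+\frac{(\beta+\gamma)R^2}2+\log\frac{m^{\beta-\gamma}}{n^\beta\varepsilon^{1+\beta}}.$$
At $(u,w)=(\beta R,\gamma R)$, its value is
$$\log\frac{V(\beta,\gamma)\,m^{\beta-\gamma}}{n^\beta\varepsilon^{1+\beta}}-\frac{\beta+\beta^2+\gamma+\gamma^2}2\ \ge\ -2.$$
Here the logarithm is nonnegative by continuity, because (5) fails for every $\Delta<\varepsilon$.

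By the minimax theorem, some $(u,w)\in[0,R]^2$ makes all three functions at least $-2$. Fix this point. Then
$$\frac\varepsilon G\le e^2,\qquad\frac{\varepsilon^2G_b}{G^2}\le\frac{e^2}n,\qquad\frac{\varepsilon^2G_e}{mG^2}\le\frac{e^2}n.\tag{10}$$
If $s=0$, omit $F_e$ and take $\gamma=\beta$. The third inequality is then trivial.

### D.3 The environments

Let $Q$ be the standard Gaussian tail function. For $z,r\ge0$, we use the standard bounds
$$\frac{e^{-z^2/2}}{\sqrt{2\pi}\,(1+z)}\le Q(z)\le e^{-z^2/2},\qquad Q(z+r)\le e^{-r^2/2}Q(z).$$
Define
$$P=Q(u)Q(w),\qquad P_e=Q(R+u-1/R)\,Q(w),\qquad P_b=Q(R+u)\,Q(R+w).$$
Since $u,w\le R$, $R\ge3$ and $K\ge v^2$, these satisfy
$$P\ge\frac G{16R^2},\qquad P_b\le P_e\le\frac P{10},\qquad P_b\le G_b,\qquad P_e\le e^2G_e,\qquad\frac P{\sqrt K}\le G_e.\tag{11}$$

Set $a=c_0\varepsilon/R^4$ and $h=a/P$, where $c_0$ is a small universal constant. By (10) and (11),
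$$a\le h\le\frac{16c_0\,\varepsilon}{R^2G}\le\frac18.\tag{12}$$

For $1\le i<K$, let
$$H_i=\{\theta:\langle\theta,e_i\rangle\ge R+u,\ \langle\theta,e_0\rangle\le-w\}.$$
In environment $i$, an episode has one step and reveals only $\theta$ and a Bernoulli return of mean $g_i(\theta)$, where
$$g_i=g_0+h\mathbf 1_{H_i},\qquad g_0(\theta)=\tfrac12+a\big(\mathbf 1\{\langle\theta,e_0\rangle\ge R\}-\tfrac12\big)-hP_b.$$
All these functions take values in $[1/4,3/4]$. The function $g_0$ defines a reference environment.

Because $e_i\perp e_0$,
$$p_x(H_i)=Q(R+u-\langle x,e_i\rangle)\;Q(w+\lambda_0R).$$
The function $Q$ is convex on $[0,\infty)$. The first factor is therefore at most $Q(R+u)+\rho\,Q(R+u-1/R)+\lambda_iQ(u)$. The second is at most both $Q(w)$ and $Q(R+w)+\rho\,Q(w)$. Hence
$$p_x(H_i)\le P_b+2\rho(x)P_e+\lambda_i(x)P.\tag{13}$$

The value of arm $x$ in environment $i$ is
$$\mu_i(x)=\tfrac12+a\big(Q(\rho R)-\tfrac12\big)+h\big(p_x(H_i)-P_b\big).$$
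Convexity also gives $Q(\rho R)-\frac12\le-0.45\rho$. With (11) and (13), we obtain
$$\mu_i(x_b)=\tfrac12,\qquad\mu_i(Re_i)\ge\tfrac12+0.4a,\qquad\mu_i(x)\le\tfrac12+a\big(\lambda_i(x)-\rho(x)/4\big).\tag{14}$$

### D.4 What the constraint allows

For a sequence of plays, define
$$\Lambda_i(t)=\sum_{k\le t}\lambda_i(x_k),\qquad E(t)=\sum_{k\le t}\rho(x_k)=\sum_{i\ge1}\Lambda_i(t),\qquad B=T\min\{1,s/a\}.$$
Let $\sigma_0$ be the first round with $E(t)>8B$. For $i\ge1$, let $\sigma_i$ be the first round with $\Lambda_i(t)>B/\sqrt K$. Each is infinite if no such round $t<T$ exists. Define the event
$$\mathcal A_i=\big\{\sigma_i<\infty,\ \ \sigma_i\le\sigma_0,\ \ E(\sigma_i)\le8\max\{B,\Lambda_i(\sigma_i)\}\big\}.$$

Suppose (4) holds in environment $i$. Then (14) and $E(t)\le T$ imply $E(t)\le4\Lambda_i(t)+4B$ for all $t$. In particular, $E(t)\le8B$ for $t<\sigma_i$. Thus, in environment $i$,
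$$\{\text{(4) holds and }\sigma_i<\infty\}\subset\mathcal A_i.\tag{15}$$

Any sequence of plays belongs to at most $16\sqrt K$ of the events $\mathcal A_i$, for two reasons:

- At most $8\sqrt K$ indices have $E(\sigma_i)\le8B$, since each uses more than $B/\sqrt K$ of a total of at most $8B$. There are none if $B=0$.
- Every other index for which $\mathcal A_i$ holds has $\sigma_i=\sigma_0$ and $\Lambda_i(\sigma_0)\ge E(\sigma_0)/8>0$. There are at most 8 of these.

### D.5 The information bound

Let $\mathbb P_i$ be the law of the history under $g_i$. Let $\mathbb P_i'$ be its law when returns follow $g_i$ before round $\sigma_0\wedge\sigma_i$, and $g_0$ from that round on. This is well defined, because whether round $t$ is that round is known once $x_t$ is chosen.

The event $\mathcal A_i$ is determined by the arms played up to and including that round. Hence $\mathbb P_i'(\mathcal A_i)=\mathbb P_i(\mathcal A_i)$.

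The Kullback–Leibler divergence between the two Bernoulli returns is at most $6h^2\mathbf 1_{H_i}(\theta)$. The chain rule, (13) and (11) give
$$\mathrm{KL}(\mathbb P_i'\|\mathbb P_0)\le6h^2\Big(TP_b+16BP_e+\frac{BP}{\sqrt K}\Big)\le Ch^2\,(TG_b+BG_e).$$
We have $B\le(\varepsilon/a)\,T/m=R^4T/(c_0m)$. By (12) and (10), the right-hand side above is at most
$$C\Big(\frac{c_0^2}{R^4}+c_0\Big)\frac Tn\le\frac{\log K}{20},$$
provided $c_0$ is small enough.

Now draw $i$ uniformly from $\{1,\dots,K-1\}$. By the count in D.4, the average of $\mathbb P_0(\mathcal A_i)$ is at most $17/\sqrt K$. Data processing for the event $\mathcal A_i$, together with $\log K\ge40$, yields
$$\frac1{K-1}\sum_i\mathbb P_i'(\mathcal A_i)\le\frac{\frac1{20}\log K+\log2}{\frac12\log K-\log17}\le\frac14.$$

The algorithm is conservative, so by (15) some $i$ has $\mathbb P_i(\sigma_i=\infty)\ge1/2$. On this event $\Lambda_i(T-1)\le T/\sqrt K$, and (14) gives
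$$\mathrm{Regret}(T)\ge a\big(0.4\,T-T/\sqrt K\big)\ge\frac{aT}4\ge\frac{c_0\,T\varepsilon}{(\log v)^2}.\qquad∎$$

## E Proof of Corollary 7

Put $n=T/\ell\ge v^2$, so that $\varepsilon(n)\le\sqrt{v/n}\le v^{-1/2}$. For $\beta>0$ and $r=\gamma/\beta$, condition (5) reads
$$\log n\ge\Big(1+\frac1\beta\Big)\log\frac1\Delta+\frac{1+r+\beta(1+r^2)}4\log v+(1-r)\log m(\Delta).$$
For fixed $r$ and $\Delta\le v^{-1/2}$, the right-hand side is nonincreasing in $\beta\in(0,1]$. We may therefore take $\beta=1$ in (6).

If $s=0$, this gives $\varepsilon(n)=\sqrt{v/n}$. Otherwise $ns^2=v^{1/2-\eta}$, and the two entries of the maximum are $n^{-1/2}v^{f_1}$ and $n^{-1/2}v^{f_2}$, where
$$f_1=\frac{2+\gamma+\gamma^2}8,\qquad f_2=\frac{1+\gamma}4+\frac\eta{1+\gamma}-\frac\eta2.$$

If $\eta\le0$, then $\gamma=0$ gives $\max\{f_1,f_2\}=1/4$. This is optimal because $f_1\ge1/4$.

If $\eta\ge0$, then $f_2\ge(1+\gamma)/4\ge f_1$. The function $f_2$ is minimized when $1+\gamma$ is the point of $[1,2]$ nearest to $2\sqrt\eta$. In the three remaining ranges, its minimum is $\frac14+\frac\eta2$, $\sqrt\eta-\frac\eta2$ and $\frac12$, respectively. ∎

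## F Proof of Theorem 8

The arm set lies in a ball of radius $\sqrt{\log v}$. By a volume comparison, a maximal $1/T$-separated subset has at most $(1+2T\sqrt{\log v})^d$ points, so $L\le CL'$. Its best arm is within $1/T$ of optimal, because $\mu$ is 1-Lipschitz. Theorem 5 and the monotonicity properties of $\varepsilon$ give the upper bound.

For the lower bound, apply Theorem 6 to the convex hull, with $K=\lfloor\exp(d/(\log v)^2)\rfloor$. Then $K\ge v^2$ and $\log K\ge d/(2(\log v)^2)$. The monotonicity properties of $\varepsilon$ give
$$\varepsilon\Big(\frac T{\log K}\Big)\ge\frac{\varepsilon(T/d)}{2(\log v)^2},$$
which proves the claim. ∎
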